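# The Cost of Rewriting Linear Disjunctive Datalog: Tight Bounds on Size, Arity and Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaminski, Nenov and Cuenca Grau showed that every linear disjunctive program can be rewritten into datalog, at the price of squaring its size and doubling the arity of its intensional predicates. We study how far this price can be lowered. For every $k\ge1$, we give a linear program of arity $k$ that has no datalog rewriting of arity below $2k$, even with arbitrary built-in predicates. For fixed $k$ and $a\ge 2k$, we show that rewriting linear programs of size $m$ and arity $k$ into datalog of arity at most $a$, with at most $c$ auxiliary constants, takes worst-case size
$$\Theta\big(m+m^2/(c+1)^{a-2k}\big).$$
Without auxiliary constants, quadratic size is necessary even if the arity is unrestricted, and this holds already for role-free ontologies in OWL 2 RL with disjunction. In contrast, datalog can be rewritten into linear disjunctive datalog with linear size and no increase in arity. All bounds are unconditional and concern recursive, negation-free rewritings.

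## 1 Introduction

Disjunctive datalog allows rule heads to be disjunctions, which makes it suitable for representing incomplete knowledge. It also makes fact entailment co-NP-hard in the size of the data. A common remedy is to rewrite a disjunctive program, where possible, into a plain datalog program that entails the same facts for all datasets.

Kaminski, Nenov and Cuenca Grau (2014) proved that this is always possible for *linear* programs, in which each rule body has at most one intensional atom. Their transformation $\Xi$ introduces a predicate $P^Q$ for each pair of intensional predicates, and the arity of $P^Q$ is the sum of the arities of $P$ and $Q$. The output is thus quadratic in size, and arities double. They also gave a converse transformation $\Psi$, from datalog to linear programs, with the same two costs. Their rewritings of weakly linear and markable programs (2014; 2016) extend $\Xi$.

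We ask whether these costs belong to the transformations or to the problem. A rewriting need not resemble its input: it may have long rules, use recursion in a different way, and encode information in constants or repeated arguments. To the best of our knowledge, no superlinear lower bound on the size of datalog rewritings of linear programs was known.

Our main contribution, in Section 3, settles the question for every fixed bound on the arity. Here the arity of a program is the largest arity of its intensional predicates. In the worst case, rewriting a linear program of size $m$ and arity $k$ requires arity $2k$. At arity $2k$ it requires $\Omega(m^2)$ intensional predicates, however long the rules are and however many constants are available. Each further argument position divides this number by roughly the number of auxiliary constants, until linear size is reached. We also observe that both costs of $\Psi$ can be removed.

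In Section 4, we allow built-in predicates such as inequality, order and arithmetic. We show that arity $2k$ remains necessary, whatever the built-in predicates are.

In Section 5, we turn to ontologies and drop the bound on the arity. We show that some linear ontologies in OWL 2 RL with disjunction have no constant-free rewriting of subquadratic size.

Every linear program is weakly linear and markable, so the lower bounds apply to those classes as well. Complete proofs are given in the appendix.

## 2 Preliminaries

We write $[m]$ for $\{1,\dots,m\}$. All formulae are function-free. A *fact* is a ground atom, and a *dataset* is a finite set of facts. A *rule* is a universally quantified implication from a conjunction of atoms (the body) to a disjunction of atoms (the head). Rules are safe: each head variable occurs in the body. A *program* is a finite set of rules. It is *datalog* if no head has more than one atom. Equality, if used, is an ordinary predicate whose axioms are among the rules.

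The nullary predicate $\bot$ is axiomatised by a rule with body $\bot$ and empty head. The unary predicate $\top$ does not occur in datasets. It is axiomatised by the set $\mathcal P_\top$ of rules $Q(x_1,\dots,x_n)\to\top(x_i)$ and $\to\top(b)$, for all other predicates $Q$ and all constants $b$ of the program $\mathcal P$. These rules belong to every program and are not displayed.

The predicate $\bot$ and the head predicates of $\mathcal P\setminus\mathcal P_\top$ are *IDB* (intensional). All other predicates are *EDB*. A program is *linear* if each body has at most one IDB atom. The *arity* of a program is the largest arity of its IDB predicates. Its *size* $\|\mathcal P\|$ is the number of occurrences of predicates, variables and constants.

A program $\Pi$ is a *rewriting* of $\mathcal P$ if there is an injective predicate renaming $\theta$ such that, for each dataset $\mathcal D$ over the predicates of $\mathcal P$:

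- $\mathcal P\cup\mathcal D$ and $\Pi\cup\mathcal D$ are equisatisfiable; and
- if they are satisfiable, then $\mathcal P\cup\mathcal D\models\alpha$ iff $\Pi\cup\mathcal D\models\alpha\theta$, for each fact $\alpha$ over the predicates of $\mathcal P$.

Constants of $\Pi$ that do not occur in $\mathcal P$ are *auxiliary*.

**Definition 1** (Kaminski, Nenov and Cuenca Grau 2014). Let $\mathcal P$ be linear, with set of IDB predicates $\Sigma$. For each $R\in\Sigma$, the program $\Xi(\mathcal P)$ has the following rules, where $\varphi$ is a conjunction of EDB atoms and $\top$-atoms are added as needed for safety:

1. $\to R^R(\vec y,\vec y)$;
2. $\varphi\land\bigwedge_i P_i^R(\vec s_i,\vec y)\to Q^R(\vec t,\vec y)$, for each rule $\varphi\land Q(\vec t)\to\bigvee_iP_i(\vec s_i)$ in $\mathcal P\setminus\mathcal P_\top$;
3. $\varphi\land\bigwedge_i P_i^R(\vec s_i,\vec y)\to R(\vec y)$, for each rule $\varphi\to\bigvee_iP_i(\vec s_i)$ in $\mathcal P\setminus\mathcal P_\top$;
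4. $Q(\vec z)\land Q^R(\vec z,\vec y)\to R(\vec y)$, for each $Q\in\Sigma$. ⋄

By Theorem 2 of that paper and its proof, $\Xi(\mathcal P)$ is a datalog rewriting of $\mathcal P$, with $\theta$ the identity.

## 3 Rewritings of Bounded Arity

In this section, we determine the cost of translating between linear programs and datalog when the arity is bounded. The two directions turn out to behave differently.

### From Linear Programs to Datalog

There is one easy way to shrink $\Xi(\mathcal P)$. Its rules for different goals $R$ differ essentially only in the superscript, so we can store the superscript in extra argument positions. With $d$ extra positions and $c$ constants, one copy of the rules serves $c^d$ goals.

**Proposition 2.** *Fix $k\ge1$ and $a\ge2k$. For every $c\ge0$, each linear program of size $m$ and arity at most $k$ has a datalog rewriting with arity at most $a$, at most $c$ auxiliary constants, and size $O(m+m^2/(c+1)^{a-2k})$.*

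We show that no other method does better in the worst case. Consider the following program, where $i$ and $j$ range over $[m]$:
$$
\begin{aligned}
T_j(y)&\to P_j(y)\\
P_j(y)\land L_j(y,u)\land R_j(y,v)&\to P_j(u)\lor P_j(v)\\
P_j(y)&\to N(y)\\
N(y)\land A_i(y,x)&\to Q_i(x)
\end{aligned}
$$
Suppose the data contains a binary tree whose root is marked $T_j$ and whose edges are labelled $L_j$ and $R_j$. Then $N$ holds at some leaf, although we do not know which. If every leaf has an $A_i$-edge to $g$, then $Q_i(g)$ follows.

The program is small because the indices $i$ and $j$ interact only through $N$. A datalog program working up the tree, in contrast, seems to need both indices at once, as well as $g$ and the current node. To obtain programs of higher arity, we replace individuals by tuples.

**Definition 3.** Let $k,m\ge1$, let $\vec x,\vec y,\vec u,\vec v$ be disjoint tuples of $k$ distinct variables, and let $p,q$ range over $[k]$. We use the abbreviations
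$$
\begin{aligned}
T_j[\vec y]&=\textstyle\bigwedge_p T_j^p(y_p), &
L_j[\vec y,\vec u]&=\textstyle\bigwedge_{p,q}L_j^{pq}(y_p,u_q),\\
A_i[\vec y,\vec x]&=\textstyle\bigwedge_{p,q}A_i^{q}(y_p,x_q), &
R_j[\vec y,\vec v]&=\textstyle\bigwedge_{p,q}R_j^{pq}(y_p,v_q).
\end{aligned}
$$
The program $\mathcal P_{k,m}$ has the following rules for all $i,j\in[m]$:
$$
\begin{aligned}
T_j[\vec y]&\to P_j(\vec y) &&(1)\\
P_j(\vec y)\land L_j[\vec y,\vec u]\land R_j[\vec y,\vec v]&\to P_j(\vec u)\lor P_j(\vec v) &&(2)\\
P_j(\vec y)&\to N(\vec y) &&(3)\\
N(\vec y)\land A_i[\vec y,\vec x]&\to Q_i(\vec x) &&(4)
\end{aligned}
$$
⋄

This program is linear, has arity $k$, and has size $O(k^2m)$. Its EDB predicates are at most binary.

**Theorem 4.** *For all $k,a\ge1$ there is a number $\gamma>0$ such that the following holds for all $m\ge1$. If $\Pi$ is a datalog rewriting of $\mathcal P_{k,m}$ with arity at most $a$ and at most $c$ constants, then $a\ge2k$, and the number of IDB predicates of $\Pi$ is at least*
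$$\frac{m^2}{\gamma\,(c+1)^{a-2k}}.$$

The bound does not depend on the number or the length of the rules of $\Pi$.

We sketch the argument. For each pair $(i,j)$, we run $\Pi$ on a large tree with labels $i$ and $j$, and measure how many leaves each derived fact accounts for. Some fact accounts for more than $a$ leaves, but only for a small part of the tree. A parity argument shows that this fact mentions all $k$ individuals of the goal tuple and all $k$ individuals of some tree node. At most $a-2k$ positions are then left for constants.

The harder step is to show that different pairs need facts of different shapes. A rewriting might try to distinguish them by keeping additional individuals from the data in its arguments. We rule this out by choosing the measure for $j$ only after the facts for all smaller indices have been fixed.

Together with Proposition 2, this gives the exact order of growth.

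**Corollary 5.** *Fix $k\ge1$ and $a\ge2k$. Among linear programs of size at most $m$ and arity at most $k$, the worst-case size of a smallest datalog rewriting with arity at most $a$ and at most $c$ auxiliary constants is*
$$\Theta\big(m+m^2/(c+1)^{a-2k}\big).$$
*The implied constants depend only on $k$ and $a$.*

Thus, for fixed $k$, the transformation $\Xi$ attains the least possible arity in the worst case. Among rewritings of that arity, its worst-case size is optimal up to a constant factor. Linear size at arity $2k+d$, for fixed $d\ge1$, requires $\Omega(m^{1/d})$ auxiliary constants.

### From Datalog to Linear Programs

The transformation $\Psi$ also records the goal in a superscript and in additional arguments. In this direction there is no need to do so. Let $\overline R$ stand for the complement of $R$. A rule with head $\overline R(\vec y)\lor R'(\vec y)$ makes $R'(\vec b)$ a consequence exactly when the assumption $\overline R(\vec b)$ is contradictory. One flipped copy of the program therefore serves all goals.

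**Proposition 6.** *Every datalog program $\mathcal P$ has a linear rewriting of size $O(\|\mathcal P\|)$, with the same arity and no auxiliary constants.*

## 4 Rewritings with Built-in Predicates

Datalog engines usually offer comparisons and arithmetic, and these can make a program more expressive. The proof of Theorem 4 does not cover them, since it relies on preservation under homomorphisms. We now allow any built-in predicates that are determined by the set of individuals.

**Definition 7.** Let $\Pi$ be a datalog program with designated EDB predicates, called *built-ins*, that do not occur in $\mathcal P$. For each finite set $\Delta$ of individuals, let $\mathcal E_\Delta$ be a set of facts over the built-ins, whose arguments are in $\Delta$ or are constants of $\Pi$.

Then $\Pi$ is a *rewriting of $\mathcal P$ with built-ins* if it satisfies the definition of a rewriting when $\Pi\cup\mathcal D$ is replaced by $\Pi\cup\mathcal D\cup\mathcal E_\Delta$, where $\Delta$ is the set of individuals in $\mathcal D$. ⋄

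Built-ins may have any arity, and the map $\Delta\mapsto\mathcal E_\Delta$ need not be computable.

**Theorem 8.** *For every $k\ge1$, each datalog rewriting of $\mathcal P_{k,2}$ with built-ins has arity at least $2k$.*

The proof replaces each individual of the tree by $r$ copies and hides the tree among them. We approximate each derivable fact by a condition that involves only $(\log r)^{O(1)}$ individuals. A program of arity $2k-1$ has $O(r^{2k-1})$ such facts, so some copy of the tree meets each condition in fewer than $2k$ individuals. On that copy, the parity argument from Section 3 applies again.

## 5 Application to OWL Ontologies

The language $\mathrm{RL}^\sqcup$ of Kaminski, Nenov and Cuenca Grau (2014) extends OWL 2 RL with axioms $A\sqsubseteq B\sqcup C$. We need only three kinds of axioms, with $A,B,C$ atomic:

| Axiom | Rule |
|---|---|
| $A\sqsubseteq B$ | $A(x)\to B(x)$ |
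| $A\sqsubseteq B\sqcup C$ | $A(x)\to B(x)\lor C(x)$ |
| $A\sqcap B\sqsubseteq\bot$ | $A(x)\land B(x)\to\bot$ |

We identify an ontology with its program. If this program is linear, then $\Xi$ gives a constant-free rewriting of quadratic size.

The factor $\gamma$ in Theorem 4 grows with the arity. That theorem therefore leaves open whether constant-free rewritings become smaller when their arity may grow with the input. The next result shows that in the worst case they do not.

**Theorem 9.** *For every sufficiently large power of two $m$, there is a linear ontology with $O(m)$ axioms of the three forms above such that each of its constant-free datalog rewritings, of whatever arity, has size $\Omega(m^2)$.*

The ontology has $\Theta(m)$ query concepts. Each evaluates the same monotone function on its own set of input concepts, and any two of these sets share at most one concept. The function is chosen by a counting argument so that it requires size $\Omega(m)$.

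The ontology needs only one copy of a circuit for this function, because assuming that a query concept is false selects the relevant inputs. In a constant-free datalog rewriting, we show that each rule can be charged to at most one query concept, so the costs add up.

## 6 Related Work

Kaminski, Nenov and Cuenca Grau (2014; 2016) established the upper bounds examined here. Afrati, Cosmadakis and Yannakakis (1995) and Cuenca Grau et al. (2013) used monotone circuits to show that certain queries have no datalog rewriting at all. For nonrecursive rewritings of OWL 2 QL queries, auxiliary constants are known to affect size (Gottlob and Schwentick 2012; Kikot et al. 2012).

Arity hierarchies without built-ins are known for datalog (Afrati and Cosmadakis 1989), for fixed-point logics (Grohe 1996), and for rewritings of $\mathcal{EL}$ queries into linear plain datalog (Lutz and Sabellek 2022). The last arguments of the predicates $P^Q$ are parameters in the sense of Feier, Kuusisto and Lutz (2019). It is well known that removing a parameter from a monadic program can force binary predicates. Theorem 4 goes beyond such separations by counting predicates, and Theorem 8 does so by allowing arbitrary built-ins.

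Several ingredients of our proofs are borrowed. The parity construction follows Cai, Fürer and Immerman (1992). Selecting a fact of intermediate measure is the argument that Ben-Sasson and Wigderson (2001) use for resolution width. The proof of Theorem 8 uses Razborov's (1985) method of approximations, in the spirit of lifting theorems (Garg et al. 2020; Lovett et al. 2022). We argue directly because we need the exact exponent, and because we count ground atoms of a recursive program instead of gates.

The charging argument for Theorem 9 is a many-output, recursive version of the additivity theorem of Galbiati and Fischer (1981) for pairs of monotone functions. The use of sets that pairwise share at most one variable goes back to Nechiporuk (1969). Applying one hard function to each set of a design is the construction of Nisan and Wigderson (1994).

## 7 Conclusion

We have determined, for each fixed arity, the worst-case size of datalog rewritings of linear disjunctive programs. The doubling of arity in $\Xi$ is unavoidable. Its quadratic size can be avoided in general only by using both a larger arity and auxiliary constants. Our results do not give the exact trade-off when constants are available and the arity grows with the input, and they do not cover rewritings with negation.

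## A Proofs for Section 3

**Proof of Proposition 2.** Let $d=a-2k$. If $c=0$ or $d=0$, take $\Xi(\mathcal P)$. Otherwise we may assume $c\le|\Sigma|$, since $|\Sigma|$ constants will already give linear size.

Split $\Sigma$ into $\lceil|\Sigma|/c^d\rceil$ groups of at most $c^d$ predicates. Within each group, give the predicates distinct names, each a word of $d$ auxiliary constants. Let $\langle R,\vec y\rangle$ be the name of $R$ followed by $\vec y$, padded to length $k+d$ with a fixed auxiliary constant. Define a fresh predicate $\mathit{Dom}$ by a copy of $\mathcal P_\top$, and let $\theta$ rename $\top$ to $\mathit{Dom}$.

For each group $\Gamma$, take the following rules, where $\vec u$ is a tuple of $k+d$ fresh variables and $\mathit{Dom}(\vec y)$ abbreviates $\bigwedge_i\mathit{Dom}(y_i)$.

- Take one copy of the rules in items 2–4 of Definition 1. Replace the superscript $R$ by $\Gamma$, the tuple $\vec y$ by $\vec u$, and the head $R(\vec y)$ by $\mathit{Ans}^\Gamma(\vec u)$. Use $\top$ for the safety of $\vec u$, and $\mathit{Dom}$ in place of $\top$ elsewhere.
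- For each $R\in\Gamma$, take $\mathit{Dom}(\vec y)\to R^\Gamma(\vec y,\langle R,\vec y\rangle)$ and $\mathit{Dom}(\vec y)\land\mathit{Ans}^\Gamma(\langle R,\vec y\rangle)\to R(\vec y)$.

The predicate $\mathit{Dom}$ holds exactly of the individuals of $\mathcal P\cup\mathcal D$, and the copied rules pass $\vec u$ on unchanged. Induction on derivations therefore gives the following, for $R\in\Gamma$ and tuples $\vec b,\vec e$ of these individuals. The new program derives $Q^\Gamma(\vec b,\langle R,\vec e\rangle)$ iff $\Xi(\mathcal P)$ derives $Q^R(\vec b,\vec e)$, and it derives $R(\vec e)$ iff $\Xi(\mathcal P)$ does.

The arity is at most $2k+d$, and each group contributes size $O(m)$. ∎

We now prepare the proof of Theorem 4. Fix $k$ and $m$. We first define datasets that entail a goal, and then a dataset that does not.

**Definition 10.** Take a complete binary tree with $n\ge2$ leaves. Each node $v$ has its own *block* $\vec v=(v_1,\dots,v_k)$ of individuals. Let $\vec g$ be a tuple of $k$ further individuals, and let $V$ be the set of all these individuals. The dataset $\mathcal D_{ij}$ consists of the atoms of:

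- $T_j[\vec v]$, for the root $v$;
- $L_j[\vec v,\vec u]$ or $R_j[\vec v,\vec u]$, whenever $u$ is the left or right child of $v$, respectively;
- $A_i[\vec\ell,\vec g]$, for each leaf $\ell$. ⋄

In each model of $\mathcal P_{k,m}\cup\mathcal D_{ij}$, Rules (1) and (2) make $P_j$ true at some leaf. Hence $\mathcal P_{k,m}\cup\mathcal D_{ij}\models Q_i(\vec g)$.

**Definition 11.** A *state* $\sigma$ consists of $3k$ bits $\sigma^{I}(p),\sigma^L(p),\sigma^R(p)$, for $p\in[k]$, whose sum is $0$. All sums of bits are modulo 2. The *weight* of $\sigma$ is $|\sigma|=\sum_p\sigma^I(p)$.

Let $F$ be the set of states and let $B=\{0,\dots,m\}\times F^m$. An element $b\in B$ has a *colour* $b_0$ and states $b_1,\dots,b_m$. The dataset $\mathcal B$ over $B$ contains:

- $T_j^p(b)$ iff $|b_j|=1$ and $p=1$, or $|b_j|=0$ and $p>1$;
- $L_j^{pq}(b,e)$ iff $b_j^L(q)=e_j^I(p)$;
- $R_j^{pq}(b,e)$ iff $b_j^R(q)=e_j^I(p)$;
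- $A_i^q(b,e)$ iff $e_0\ne i$, or $b_h^L(q)=b_h^R(q)$ for all $h\in[m]$. ⋄

**Lemma 12.** *If all entries of $\vec b\in B^k$ have colour $i$, then $\mathcal P_{k,m}\cup\mathcal B\not\models Q_i(\vec b)$.*

*Proof.* The *$j$-weight* of a tuple is the sum of the weights of the $j$-th states of its entries. Let $P_j$ hold of the tuples of $j$-weight 1, and let $N$ be the union of the $P_j$. Let $Q_i$ hold of the tuples that have an entry of colour other than $i$. We check that this is a model.

Rules (1) and (3) clearly hold. If $L_j[\vec y,\vec u]$ and $R_j[\vec y,\vec v]$ hold, then the $j$-weights of $\vec u$ and $\vec v$ add up to the sum of all $L$- and $R$-bits in the $j$-th states of $\vec y$. This sum is the $j$-weight of $\vec y$, which gives Rule (2).

Finally, suppose that $A_i[\vec y,\vec x]$ holds and that all entries of $\vec x$ have colour $i$. Then every state in $\vec y$ has equal $L$- and $R$-bits, and hence weight 0. So $N(\vec y)$ fails, which gives Rule (4). ∎

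Fix $i$ and $j$. For a map $s:V\to B$, we write $s_0$ for its colour component and $s_1,\dots,s_m:V\to F$ for its state components. The map *preserves* a fact $\alpha\in\mathcal D_{ij}$ if $s(\alpha)\in\mathcal B$. It is a *homomorphism* if it preserves all facts of $\mathcal D_{ij}$.

Whether $s$ preserves the $T$-, $L$- and $R$-facts depends only on $s_j$. If it does, we call $s_j$ a *flow*. The set of flows is the same for all $i$ and $j$.

Each leaf $\ell$ determines a flow $f_\ell$ as follows. For each node $v$ on the branch from the root to $\ell$, the state of $v_1$ has two bits set. One is $I(1)$. The other is $R(1)$ if the branch continues to the right child of $v$, and $L(1)$ otherwise. All remaining bits are 0.

**Definition 13.** A *background* for $j$ is a sequence of maps $\rho_1,\dots,\rho_{j-1}:V\to F$ that are zero on all leaf blocks. Given $i$, $j$, a background and a leaf $\ell$, an *$\ell$-test* is a map $s:V\to B$ such that:

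- $s_0$ is constantly $i$;
- $s_h=\rho_h$ for all $h<j$; and
- $s$ preserves all facts of $\mathcal D_{ij}$, except possibly those in $A_i[\vec\ell,\vec g]$.

For a set $S$ of maps $V\to B$, let $\mathrm{bad}(S)$ be the set of leaves $\ell$ such that some $\ell$-test is not in $S$. The set $S$ is *supported by* $X\subseteq V$ if membership in $S$ depends only on the restriction of a map to $X$. A leaf is *$X$-free* if its block is disjoint from $X$. ⋄

Every leaf $\ell$ has a test: take $s_j=f_\ell$ and let all later components be zero.

**Lemma 14.** *Let $S$ be supported by $X$ and contain all homomorphisms. Let $\ell\in\mathrm{bad}(S)$ be $X$-free. Then:*

1. *$X$ contains every entry of $\vec g$.*
2. *If $\ell'$ is an $X$-free leaf, and no block on the tree path from $\ell$ to $\ell'$ is contained in $X$, then $\ell'\in\mathrm{bad}(S)$.*

*Proof.* Let $s\notin S$ be an $\ell$-test. Since $\ell$ is $X$-free, we may assume that the components $s_h$ with $h>j$ are zero on $\vec\ell$. Those with $h<j$ are zero there by definition.

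(1) Suppose $g_q\notin X$. Change the colour of $s(g_q)$ to 0. In each state $s_j(\ell_p)$, set the bit $L(q)$ to the weight of the state, and set all other $L$- and $R$-bits to 0.

The result is again a state. The component $s_j$ is still a flow, because no flow condition mentions the $L$- or $R$-bits of a leaf. All $A_i^q$-facts are now preserved because of the new colour. The other $A_i$-facts at $\ell$ are preserved because the relevant bits are 0. We have obtained a homomorphism that agrees with $s$ on $X$, which contradicts $s\notin S$.

(2) Assume $\ell'\ne\ell$. We modify $s_j$. For each $p$ with $|s_j(\ell_p)|=1$, choose a walk from $\ell_p$ to $\ell'_1$ that follows the tree path and visits one individual outside $X$ in each block. Each step of the walk joins the two arguments of an $L$- or $R$-fact, and the flow condition for this fact equates one bit at either end. Flip both bits, for every step. Also flip the bit $L(1)$ at $\ell'_1$.

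This keeps all flow conditions; in particular, no $I$-bit of the root is flipped. Two bits are flipped at each individual of the walk other than $\ell_p$, and the weight at $\ell_p$ becomes 0.

After treating all such $p$, set the $L$- and $R$-bits of $s_j$ on $\vec\ell$ to 0. All values are now states, and the facts in $A_i[\vec\ell,\vec g]$ are preserved. No leaf block other than $\vec\ell$ and $\vec\ell'$ has changed. We have obtained an $\ell'$-test that agrees with $s$ on $X$, and hence is not in $S$. ∎

A *derivation* is a sequence of distinct facts, each of which is either *initial* or *inferred* from earlier facts (its premises) by a ground instance of a datalog rule. We state the next lemma abstractly so that it can be reused in Appendix B.

**Lemma 15.** *Let $a,w\ge1$ and $n>(w+1)a$. Consider a derivation in which each inferred fact has at most $w$ premises. Suppose that each fact $\alpha$ in it is assigned a set $S_\alpha$ of maps $V\to B$ such that:*

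1. *if $\alpha$ is initial, there is a fact of $\mathcal D_{ij}$ such that all maps preserving it are in $S_\alpha$;*
2. *if $\alpha$ is inferred, then $S_\alpha$ contains the intersection of the sets of its premises, and is supported by a set $X_\alpha$ with $|X_\alpha|\le a$;*
3. *the set of the last fact contains no test.*

*Then every $S_\alpha$ contains all homomorphisms. Moreover, there is an inferred fact $\alpha$ such that $|X_\alpha|\ge2k$, the set $X_\alpha$ contains all entries of $\vec g$, and $a<|\mathrm{bad}(S_\alpha)|\le wa$.*

*Proof.* The first claim follows from conditions 1 and 2 by induction.

An initial fact has at most one bad leaf, and the last fact has $n$. Each bad leaf of an inferred fact is bad for one of its premises. Hence the first fact $\alpha$ with more than $a$ bad leaves is inferred and has at most $wa$ bad leaves.

At most $a$ leaves are not $X_\alpha$-free. So some $X_\alpha$-free leaf is bad, and since $n-wa>a$, another one is not. By Lemma 14, $X_\alpha$ contains $\vec g$ and an entire block. ∎

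**Proof of Theorem 4.** Let $w\ge1$ bound the number of body atoms in the rules of $\Pi$. Let $t$ be least with $2^t\ge2a$, and take a tree with $n>2^t(w+1)a$ leaves. We assume that $V$ and $B$ contain no constants of $\Pi$, and we extend all maps by the identity on these constants.

Let $V_0$ consist of $\vec g$ and the blocks at depth less than $t$. Then $|V_0|\le4ak$. Let $M$ be the least model of $\Pi\cup\mathcal B$.

*Step 1: a critical fact for each pair.* Fix $i$, $j$ and a background. Take a derivation of $Q_i(\vec g)\theta$ from $\Pi\cup\mathcal D_{ij}$. For each fact $\alpha$ in it, let
$$S_\alpha=\{s\mid s(\alpha)\in M\},$$
and let $X_\alpha$ be the set of arguments of $\alpha$ that lie in $V$.

Conditions 1 and 2 of Lemma 15 hold because $M$ contains $\mathcal B$ and is closed under $\Pi$. Condition 3 holds by Lemma 12, since $\Pi$ is a rewriting.

Let $\alpha_{ij}$ be the fact given by Lemma 15, and let $S_{ij}$ and $X_{ij}$ be its two sets. Since $|X_{ij}|\ge2k$, its predicate is IDB and $a\ge2k$. Since there are more than $a$ bad leaves, we can fix a test $s^{ij}$ at an $X_{ij}$-free leaf such that
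$$s^{ij}(\alpha_{ij})\notin M. \tag{5}$$

*Step 2: choosing the backgrounds.* We treat $j=1,\dots,m$ in order. Given $\rho_1,\dots,\rho_{j-1}$, apply Step 1 for every $i$ with this background.

Each $X_{ij}$ meets at most $a$ of the $2^t\ge2a$ subtrees rooted at depth $t$. Hence one of these subtrees, say $\mathcal T_j$, has all its blocks disjoint from $X_{ij}$ for at least $m/2$ values of $i$. Call these pairs $(i,j)$ *good*.

Choose a leaf $\ell(j)$ of $\mathcal T_j$. Let $\rho_j$ equal $f_{\ell(j)}$ on $V_0$ and be zero elsewhere. Then $\rho_j$ is zero on all leaf blocks, and it agrees with $f_{\ell(j)}$ outside $\mathcal T_j$.

There are at least $m^2/2$ good pairs. Each of them satisfies
$$\rho_j=f_{\ell(j)}\text{ on }X_{ij}\qquad\text{and}\qquad\ell(j)\notin\mathrm{bad}(S_{ij}). \tag{6}$$
Indeed, if $\ell(j)$ were bad, then by Lemma 14(2) all $n/2^t>wa$ leaves of $\mathcal T_j$ would be bad.

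*Step 3: types.* The *type* of a pair $(i,j)$ records:

- the predicate of $\alpha_{ij}$, and which of its arguments are equal;
- for each position, the argument itself if it is a constant of $\Pi$ or lies in $V_0$, and otherwise only whether it lies in a leaf block;
- for each position with an argument $d\in V$, the state $s^{ij}_j(d)$.

At most $a-2k$ positions hold constants of $\Pi$. The sizes of $V_0$ and $F$ are bounded in terms of $a$ and $k$. Each predicate therefore occurs in at most $(\gamma/2)(c+1)^{a-2k}$ types, for some $\gamma$ depending only on $a$ and $k$. It remains to show that distinct good pairs have distinct types.

*Step 4: separating good pairs.* Suppose that distinct good pairs $(i,j)$ and $(i',j')$ have the same type, where $j'\le j$. Write $X=X_{ij}$, $X'=X_{i'j'}$ and $s=s^{ij}$. There is a bijection $\pi:X'\to X$ with $\pi(\alpha_{i'j'})=\alpha_{ij}$. It fixes the elements of $X'\cap V_0$, maps the other elements outside $V_0$, and preserves membership in leaf blocks.

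We extend $s\circ\pi$ to a map $s'\in S_{i'j'}$. This gives $s(\alpha_{ij})=s'(\alpha_{i'j'})\in M$, contradicting (5).

Let $f$ be the flow $f_{\ell(j')}$ if $j'<j$, and the flow $s^{i'j}_j$ if $j'=j$. Define
$$
s'(d)=\begin{cases}
s(\pi(d)) & \text{if } d\in X',\\
(i,\rho_1(d),\dots,\rho_{j'-1}(d),f(d),0,\dots,0) & \text{otherwise.}
\end{cases}
$$
The colour of $s'$ is constantly $i$. Since the backgrounds vanish outside $V_0$, for $d\in X'$ and $h<j$ we have
$$s'_h(d)=\rho_h(\pi(d))=\rho_h(d).$$
Hence $s'_h=\rho_h$ on all of $V$ for each $h<j'$. Also $s'_{j'}=f$ on all of $V$: on $X'$ this follows from (6) if $j'<j$, and from the last item of the type if $j'=j$. So $s'$ preserves the $T$-, $L$- and $R$-facts of $\mathcal D_{i'j'}$. We distinguish two cases.

- Let $i'\ne i$. Then $s'$ preserves all $A_{i'}$-facts because of its colour. It is thus a homomorphism from $\mathcal D_{i'j'}$, and so belongs to $S_{i'j'}$.
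- Let $i'=i$, so that $j'<j$. Consider a fact $A_i^q(d,g_q)$, where $d$ lies in the block of a leaf other than $\ell(j')$. If $d\notin X'$, then all states of $s'(d)$ are zero, and the fact is preserved. If $d\in X'$, then $\pi(d)$ lies in the block of a leaf that is not $X$-free. Since $s$ is a test at an $X$-free leaf, it preserves $A_i^q(\pi(d),g_q)$. As $s'(d)=s(\pi(d))$ and $s'(g_q)=s(g_q)$, the map $s'$ preserves $A_i^q(d,g_q)$. Thus $s'$ is an $\ell(j')$-test for $(i',j')$, and it belongs to $S_{i'j'}$ by (6). ∎

**Proof of Corollary 5.** The upper bound is Proposition 2. For the lower bound, take $\mathcal P_{k,m'}$ of size at most $m$, with $m'=\Theta(m)$. Theorem 4 gives the second term. The first term follows because a rewriting needs a rule for each of the $m'$ predicates $Q_i\theta$. ∎

**Proof of Proposition 6.** For each IDB predicate $R\ne\bot$, introduce fresh predicates $\overline R$ and $R'$ of the same arity. In each rule other than those axiomatising $\top$ and $\bot$, move every atom $R(\vec t)$ over such a predicate to the opposite side, as $\overline R(\vec t)$. Write $\bot$ for a head that becomes empty. Then add the rules
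$$R(\vec y)\land\overline R(\vec y)\to\bot\qquad\text{and}\qquad\textstyle\bigwedge_i\top(y_i)\to\overline R(\vec y)\lor R'(\vec y),$$
and restore safety with $\top$-atoms. The predicates $R$ are now EDB, so the resulting program $\Pi$ is linear. It has the required size and arity. Let $\theta$ map each $R$ to $R'$.

It suffices to consider Herbrand models. A model of $\mathcal P\cup\mathcal D$ becomes a model of $\Pi\cup\mathcal D$ if we interpret $R'$ as $R$ and $\overline R$ as its complement. Conversely, a model of $\Pi\cup\mathcal D$ becomes a model of $\mathcal P\cup\mathcal D$ if we reinterpret $R$ as the complement of $\overline R$, and this complement is contained in $R'$. Hence the two sets are equisatisfiable and entail the same facts up to $\theta$. ∎

## B Proofs for Section 4

We use the sunflower lemma of Erdős and Rado (1960): any family of more than $u!\,(K-1)^u$ sets of size $u$ contains $K$ sets whose pairwise intersections all equal one set, the *core*. The parts of these sets outside the core are the *petals*.

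**Proof of Theorem 8.** Suppose that $\Pi$ is a rewriting with built-ins of arity at most $a=2k-1$, and that its bodies have at most $w$ atoms. We use the notions of Appendix A with $m=2$, $i=j=1$, the empty background, and a fixed $n>(w+1)a$. Let $\Delta=V\times[r]$. All asymptotics are for $r\to\infty$, with $\Pi$, $V$ and $B$ fixed.

For $\xi:\Delta\to B$, let $\mathcal D^\xi$ consist of the facts over $\Delta$ whose projection to $V$ is in $\mathcal D_{11}$ and whose image under $\xi$ is in $\mathcal B$. Let $\mathcal E$ consist of $\mathcal E_\Delta$ and the facts $A_2^1(\delta,\delta)$ for all $\delta\in\Delta$. The latter facts ensure that all of $\Delta$ occurs in the data. They do not affect which $Q_1$-facts are entailed by $\mathcal P_{k,2}$. Probabilities refer to a uniformly random $\xi$.

Let $\mathcal F$ be the set of ground IDB atoms and $\top$-atoms over $\Delta$ and the constants of $\Pi$. Then $|\mathcal F|=O(r^{2k-1})$.

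A *condition* is a partial map $\kappa$ from $\Delta$ to $B$ that is defined on at most $|V|$ elements. We write $[\kappa]$ for the set of its total extensions. There are $r^{O(1)}$ pairs $(\alpha,\kappa)$ with $\alpha\in\mathcal F$. Let $\eta$ be $|B|^{-|V|}/2$ divided by the number of these pairs, so that $\log(1/\eta)=O(\log r)$.

*Step 1: approximation.* For each ground atom $\alpha$, start with the set $U_\alpha=\{\xi\mid\alpha\in\mathcal D^\xi\cup\mathcal E\}$. Apply the following operations until neither changes anything.

- For a ground instance $\beta_1\land\dots\land\beta_u\to\alpha$ of a rule of $\Pi$, add $U_{\beta_1}\cap\dots\cap U_{\beta_u}$ to $U_\alpha$.
- If $\alpha\in\mathcal F$ and $\Pr([\kappa]\setminus U_\alpha)\le\eta$, declare the maps in $[\kappa]\setminus U_\alpha$ *exceptional* and add them to $U_\alpha$.

The second operation has an effect at most once for each pair $(\alpha,\kappa)$. The exceptional maps therefore have total probability at most $|B|^{-|V|}/2$, so every set $[\kappa]$ contains a map that is not exceptional. By induction on the operations, if $\xi\in U_\alpha$ is not exceptional, then $\alpha$ is derivable from $\Pi\cup\mathcal D^\xi\cup\mathcal E$.

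Say that $\kappa$ *forces* $\alpha$ if $[\kappa]\subseteq U_\alpha$ at the end of this process.

*Step 2: each $\alpha\in\mathcal F$ has only $(\log r)^{O(1)}$ minimal forcing conditions.* View conditions as sets of pairs. Suppose that $K\ge2$ minimal forcing conditions of equal size form a sunflower with core $\kappa$.

The domain of each petal is disjoint from that of $\kappa$ and has at most $|V|$ elements. Each element of $\Delta$ lies in the domains of at most $|B|$ petals. We can thus greedily choose at least $K/(|V||B|)$ petals with pairwise disjoint domains. A random extension of $\kappa$ extends these petals independently, each with probability at least $|B|^{-|V|}$. Therefore
$$\Pr([\kappa]\setminus U_\alpha)\le\big(1-|B|^{-|V|}\big)^{K/(|V||B|)}.$$
For a suitable $K=O(\log r)$, this is at most $\eta$. Then $\kappa$ forces $\alpha$, contradicting minimality. The sunflower lemma, applied to each size $u\le|V|$, gives the claim.

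*Step 3: choosing a copy of the tree.* For $\alpha\in\mathcal F$, let $J_\alpha\subseteq\Delta$ be the union of the domains of its minimal forcing conditions. By Step 2, $|J_\alpha|\le(\log r)^{O(1)}$.

Choose $\mu(d)\in\{d\}\times[r]$ uniformly and independently for each $d\in V$, and let $X_\alpha=\{d\mid\mu(d)\in J_\alpha\}$. The probability that $|X_\alpha|\ge2k$ is at most $(|J_\alpha|/r)^{2k}$. The sum of these probabilities over $\mathcal F$ is at most $(\log r)^{O(1)}/r$. For large $r$, we can therefore fix $\mu$ such that $|X_\alpha|\le a$ for all $\alpha\in\mathcal F$.

*Step 4: contradiction.* Take a derivation of $\alpha^*=Q_1(\mu(\vec g))\theta$ from $\Pi\cup\mu(\mathcal D_{11})\cup\mathcal E$. For each fact $\alpha$ in it, let
$$S_\alpha=\{s:V\to B\mid s\circ\mu^{-1}\text{ forces }\alpha\}.$$
We check the three conditions of Lemma 15.

1. Facts in $\mathcal E$ are forced by every condition. If $s$ preserves $\beta\in\mathcal D_{11}$, then $\mu(\beta)\in\mathcal D^\xi$ for all $\xi\in[s\circ\mu^{-1}]$, and so $s\in S_{\mu(\beta)}$.
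2. The inclusion follows from the first operation in Step 1. An inferred fact $\alpha$ lies in $\mathcal F$. A condition forces $\alpha$ iff its restriction to $J_\alpha$ does, so $S_\alpha$ is supported by $X_\alpha$.
3. Suppose that a test $s$ is in $S_{\alpha^*}$. Choose $\xi\in[s\circ\mu^{-1}]$ that is not exceptional. Then $\alpha^*$ is derivable from $\Pi\cup\mathcal D^\xi\cup\mathcal E$, and hence $\mathcal P_{k,2}\cup\mathcal D^\xi\models Q_1(\mu(\vec g))$. The map $\xi$ sends $\mathcal D^\xi$ into $\mathcal B$, and entailment from a constant-free program is preserved under such maps. Thus $\mathcal P_{k,2}\cup\mathcal B\models Q_1(s(\vec g))$, contradicting Lemma 12.

Lemma 15 now gives an inferred fact $\alpha$ with $|X_\alpha|\ge2k$. This contradicts the choice of $\mu$. ∎

## C Proofs for Section 5

A propositional Horn program *computes* a monotone function if a designated output atom is derivable exactly when the function is true on the input atoms. We allow recursion, and we allow the truth values 0 and 1 in bodies. The *length* of such a program is its number of occurrences of atoms and truth values. All circuits below have binary AND and OR gates.

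**Lemma 16.** *Let $m=2^r$ be sufficiently large and let $W=4r$. There is a monotone function $G$ of $W$ variables, false on the all-zero input, that has a circuit with $O(m)$ gates but no Horn program of length at most $m/2$.*

*Proof.* Use variables $z_{h,b}$ for $h\in[2r]$ and $b\in\{0,1\}$. For $\phi:\{0,1\}^r\to\{0,1\}^r$, let
$$G_\phi=\bigvee_{u\in\{0,1\}^r}\Big(\bigwedge_{h\in[r]}z_{h,u_h}\land\bigwedge_{h\in[r]}z_{r+h,\phi(u)_h}\Big).$$
The $2m$ possible inner conjunctions can be computed with $O(m)$ gates by sharing prefixes. So each $G_\phi$ has a circuit with $O(m)$ gates.

The minimal true inputs of $G_\phi$ determine $\phi$, so there are $m^m$ such functions. Up to renaming of non-input atoms, there are only $(O(m))^{m/2}<m^m$ Horn programs of length at most $m/2$. ∎

We identify inputs of Boolean functions with subsets of a set $Y$ of variables. Let $S\subseteq Y$. A monotone function $f$ is *simple for $S$* if there is a $\tau$, either a truth value or a variable in $S$, such that
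$$f(Z)\le\tau(Z)\le f(Z\cup(Y\setminus S))\qquad\text{for all }Z\subseteq S. \tag{7}$$
Otherwise $f$ is *essential for $S$*.

**Lemma 17.** *If $|S\cap S'|\le1$, then no monotone function is essential for both $S$ and $S'$.*

*Proof.* Let $f$ be essential for $S'$. Then $f(S')=1$, since otherwise $\tau=0$ would satisfy (7) for $S'$. Likewise $f(Y\setminus S')=0$, since otherwise $\tau=1$ would.

If $S$ and $S'$ are disjoint, then $f(S)=0$, and $\tau=0$ shows that $f$ is simple for $S$.

Otherwise let $S\cap S'=\{v\}$, and consider $Z\subseteq S$. If $v\notin Z$, then $Z\subseteq Y\setminus S'$, so $f(Z)=0$. If $v\in Z$, then $Z\cup(Y\setminus S)\supseteq S'$, so $f(Z\cup(Y\setminus S))=1$. Thus $\tau=v$ satisfies (7). ∎

**Proof of Theorem 9.** Take $G$ and $W$ from Lemma 16. By Bertrand's postulate, there is a prime $p$ with $m\le p^4\le16m$. For large $m$ we have $W\le p$.

*Step 1: the input sets.* Let $Y=\{0,\dots,W-1\}\times\mathbb F_p^2$. For $\lambda=(a_1,b_1,a_2,b_2)\in\mathbb F_p^4$, let
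$$S_\lambda=\{(u,\ a_1+ub_1,\ a_2+ub_2)\mid0\le u<W\}.$$
Two points of $S_\lambda$ determine $\lambda$, so the sets for distinct $\lambda$ share at most one point. Let $G_\lambda$ be the function on $Y$ that applies $G$ to the variables in $S_\lambda$, ordered by $u$.

*Step 2: one circuit for all $G_\lambda$.* We build a circuit $C$ whose inputs are the variables in $Y$ and one *selector* for each $\lambda$.

- For $h\in\{1,2\}$ and $(a,b)\in\mathbb F_p^2$, compute the disjunction $o_{h,a,b}$ of the selectors with $(a_h,b_h)=(a,b)$.
- For $h\in\{1,2\}$, $u<W$ and $y\in\mathbb F_p$, compute $e_{h,u,y}=\bigvee_{a+ub=y}o_{h,a,b}$.
- For $u<W$, compute $z_u=\bigvee_{y_1,y_2}(e_{1,u,y_1}\land e_{2,u,y_2}\land x_{u,y_1,y_2})$, where $x_{u,y_1,y_2}$ is the input $(u,y_1,y_2)\in Y$.
- Output $G(z_0,\dots,z_{W-1})$.

The circuit has $O(p^4+Wp^2+m)=O(m)$ gates. If only the selector $\lambda$ is true, it computes $G_\lambda$. If no selector is true, it outputs 0.

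*Step 3: the ontology.* Take a concept $F_v$ for each node $v$ of $C$, meaning that $v$ is false. Take further concepts $U$ and $I_v$, for $v\in Y$. The ontology $\mathcal O$ has the axioms:

- $F_v\sqsubseteq F_{v'}\sqcup F_{v''}$, for each gate $v=v'\land v''$;
- $F_v\sqsubseteq F_{v'}$ and $F_v\sqsubseteq F_{v''}$, for each gate $v=v'\lor v''$;
- $I_v\sqcap F_v\sqsubseteq\bot$, for each $v\in Y$;
- $U\sqsubseteq F_{\mathit{out}}$, for the output gate.

The predicates $U$ and $I_v$ are EDB, so $\mathcal O$ is linear. It has $O(m)$ axioms.

Fix one individual $d$. For $Z\subseteq Y$, let $\mathcal D_Z=\{U(d)\}\cup\{I_v(d)\mid v\in Z\}$. Any setting of the selectors for which $C$ outputs 0 on $Z$ gives a model of $\mathcal O\cup\mathcal D_Z$: let $F_v(d)$ hold exactly for the false nodes. In particular, $\mathcal O\cup\mathcal D_Z$ is satisfiable. Writing $F_\lambda$ for the concept of the selector $\lambda$, we claim that
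$$\mathcal O\cup\mathcal D_Z\models F_\lambda(d)\quad\text{iff}\quad G_\lambda(Z)=1. \tag{8}$$

Evaluate $C$ on $Z$ with only the selector $\lambda$ true. If $G_\lambda(Z)=0$, this gives a model in which $F_\lambda(d)$ fails. If $G_\lambda(Z)=1$, consider any model in which $F_\lambda(d)$ fails. By induction on $C$, the fact $F_v(d)$ fails for every true node $v$. This includes the output gate, contradicting the last axiom. So (8) holds.

*Step 4: the lower bound.* Let $\Pi$ be a constant-free datalog rewriting of $\mathcal O$. Over the single individual $d$, each predicate has exactly one ground atom, whatever its arity, and each rule has exactly one ground instance.

Regard each ground atom $\alpha$ as a monotone function, with $\alpha(Z)=1$ iff $\alpha$ is derivable from $\Pi\cup\mathcal D_Z$. Let $\Pi_\lambda$ be the set of rules whose ground head is essential for $S_\lambda$. By Lemma 17, the sets $\Pi_\lambda$ are pairwise disjoint.

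Construct a Horn program $H_\lambda$ with input atoms $S_\lambda$ as follows. Ground the rules of $\Pi_\lambda$, and replace each simple body atom by a corresponding $\tau$ from (7). Add the rule $v\to I_v(d)$ for each $v\in S_\lambda$ such that $I_v(d)$ is essential. The length of $H_\lambda$ is at most $\|\Pi_\lambda\|+2W$.

Let $Z\subseteq S_\lambda$ and $Z^+=Z\cup(Y\setminus S_\lambda)$. For every essential atom $\alpha$,
$$\alpha(Z)=1\ \Longrightarrow\ H_\lambda\text{ derives }\alpha\text{ from }Z\ \Longrightarrow\ \alpha(Z^+)=1. \tag{9}$$
The first implication follows by induction on derivations from $\Pi\cup\mathcal D_Z$, using the left inequality of (7) for simple premises. In the base case, $U(d)$ is constantly true and hence simple, and essential facts $I_v(d)$ are covered by the added rules. The second implication follows by induction on derivations in $H_\lambda$, using the right inequality of (7).

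By (8), the atom $F_\lambda(d)\theta$ is the function $G_\lambda$, which takes the same value on $Z$ and $Z^+$. This atom is essential for $S_\lambda$: otherwise (7) would make $G$ a constant or a variable, contradicting Lemma 16. By (9), $H_\lambda$ therefore computes $G$, with this atom as its output.

Lemma 16 gives $\|\Pi_\lambda\|>m/2-2W$. Summing over all $\lambda$, and using $p^4\ge m$ and $W=4\log_2m$, we obtain
$$\|\Pi\|\ge p^4\,(m/2-2W)=\Omega(m^2).$$
∎
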